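\documentclass[final,1p,times,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cv}{\mathrm{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{The Price of a Matrix Variance Proxy: Sub-Gamma Envelopes against Chernoff Bounds
in Dimension $d$}
\author{Claude}
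\date{Autonomous unpublished manuscript}

\begin{abstract}
A multivariate Bernstein inequality describes all projections of a random vector by one
quadratic variance proxy and one homogeneous pole. We determine what this description loses
in the worst direction. The laws are centered with exponential moments near the origin, the
deviations are two-sided, and the envelope is chosen for a given confidence level $e^{-x}$.
For infinitely divisible laws on $\R^d$, and for sums of $n\ge x$ i.i.d.\ vectors, the
worst-case loss against the Chernoff deviation is asymptotic to $\log d/(2\log\log d)$, and
the pole can be taken to be a norm. Proxies proportional to the covariance have unbounded
loss already in the plane. For the same class, the number of envelopes needed to bring the
loss down to a fixed $L>5$ is asymptotic to $\log\log d/\log L$. If the poles must be
subadditive, that number is $\exp(d^{1+o(1)})$. Without any divisibility assumption, the
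worst-case loss against the best scalar Bernstein bound in each direction is of order
$\min\{\sqrt d,\,m/(2\log m)\}$, where $m=\max\{\log d,\sqrt{x\log d}\}$. This expression is
asymptotically exact when $x/(d\log d)$ tends to zero or to infinity.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X$ be a centered random vector in $\R^d$ whose cumulant generating function
$K(t)=\log\E e^{\ip tX}$ is finite near the origin. A \emph{sub-gamma envelope} for $X$
consists of a quadratic form $Q$, the variance proxy, and an absolutely homogeneous function
$q$, the pole, such that
\begin{equation}\label{eq:env}
  K(t)\le\frac{Q(t)}{2(1-q(t))}\qquad\text{whenever }q(t)<1 .
\end{equation}
It gives Bernstein's inequality \cite[Section~2.4]{BLM} for every direction $t$ and every
level $x>0$:
\[
  \PP\bigl\{|\ip tX|>D_x(t)\bigr\}\le2e^{-x},\qquad D_x(t)=\sqrt{2xQ(t)}+xq(t).
\]
Such a bound replaces the function $K$ by something simpler, and one wants to know how much
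of the Chernoff bound survives the replacement.

In one dimension the best pole compatible with the true variance is studied in
\cite{Skorski,Chen,CWa}. Chen and Wang \cite{CWc} let the proxy vary as well. They describe
all feasible pairs for an infinitely divisible law and characterise the levels at which the
best pair recovers the Chernoff deviation. For vectors they take $Q$ to be a multiple of the
covariance and compute the least pole direction by direction \cite{CWb,CWc}. That pole need
not be subadditive \cite[Proposition~4.1]{CWb}, and \cite{CWc} ends by suggesting that
subadditivity may behave better once the proxy is inflated.

Optimising each direction separately does not, however, produce a multivariate inequality.
The best scalar proxy is in general not a quadratic function of the direction, whereas
\eqref{eq:env} asks one matrix to serve all directions. This paper determines the cost of
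that requirement, and the further cost of asking the pole to be subadditive. John's theorem
suggests a cost of $\sqrt d$. For infinitely divisible laws the true cost is less than
logarithmic.

\subsection*{Method}

Chen and Wang write $2K(st)/s^2$, for an infinitely divisible law, as the variance times a
moment generating function in $s$. We use only one consequence: this ratio is log-convex,
and for a general law it has a natural log-convex majorant. At $s=0$ it is a quadratic form
in $t$, the covariance. Further out it is bounded by a squared norm, which John's theorem
compares with a quadratic form up to a factor $d$. At a fraction $1/L$ of the way out, the
factor is therefore $d^{1/L}$. The resulting proxy is a multiple of the sum of the covariance
and a John form.

The matching lower bounds come mainly from a vector of independent symmetric Skellam
coordinates, tested in random sparse directions. For several envelopes we combine this with
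anti-concentration of quadratic forms. For subadditive poles we use a packing argument and
Sudakov's inequality.

\subsection*{Results}

Let $H_x(t)$ be the two-sided Chernoff deviation of $\ip tX$ at level $x$. The \emph{loss} of
a family of envelopes is $\sup_{t\ne0}\min_jD^{(j)}_x(t)/H_x(t)$. The envelopes may depend on
$X$ and on $x$. Items (i)--(iv) concern the worst case over laws that are \emph{divisible at
level $x$} (Definition~\ref{def:div}). This class contains the infinitely divisible laws and
the sums of $n\ge x$ i.i.d.\ vectors, and the lower bounds already hold for an infinitely
divisible law. Asymptotics are as $d\to\infty$.

\begin{enumerate}
\item[(i)] \emph{The trade-off in dimension $d$} (Theorem~\ref{thm:trade}). For each $L\ge1$
there is an envelope with
\[
  \sqrt{2xQ}\le4\,d^{1/(2L)}H_x,\qquad xq=LH_x .
\]
The exponent $1/(2L)$ cannot be lowered.

\item[(ii)] \emph{The price of one envelope} (Corollary~\ref{cor:one}). The worst-case loss
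of the best envelope is
\[
  (1+o(1))\,\frac{\log d}{2\log\log d},
\]
whether or not the pole is required to be subadditive.

\item[(iii)] \emph{Several envelopes} (Theorem~\ref{thm:several}). For fixed $k$, the
worst-case loss of the best $k$ envelopes is asymptotic to
$\{k\log d/(2\log\log d)\}^{1/k}$. The number of envelopes needed for a fixed loss $L>5$ is
asymptotic to $\log\log d/\log L$.

\item[(iv)] \emph{The price of subadditivity} (Theorem~\ref{thm:convex}). With subadditive
poles, $\exp(d^{o(1)})$ envelopes are asymptotically no better than one. The number needed
for a fixed loss $L>5$ is $\exp(d^{1+o(1)})$.

\item[(v)] \emph{Arbitrary laws} (Theorem~\ref{thm:all}). Drop divisibility, and compare one
envelope with the best two-sided scalar Bernstein bound in each direction. Uniformly in $x$,
the worst-case ratio is of order
\[
  \min\Bigl\{\sqrt d,\ \frac{m}{2\log m}\Bigr\},\qquad
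  m=\max\bigl\{\log d,\sqrt{x\log d}\bigr\}.
\]
It is asymptotic to this expression when $x/(d\log d)$ tends to $0$ or to $\infty$.
\end{enumerate}

Section~\ref{sec:examples} shows that two customary restrictions destroy (ii). A proxy
proportional to the covariance, as in \cite{CWb,CWc}, has unbounded loss when $d=2$. A
Euclidean pole, as in the vector conditions of \cite{ZCR,WWR}, can force a loss of order
$\sqrt d$.

Some ingredients have clear precedents. Koltchinskii \cite{Kol} has a Bernstein inequality
with the true variance, in which the pole is multiplied by the logarithm of the ratio of an
Orlicz norm to the standard deviation. Lemma~\ref{lem:interp} is a version of that exchange.
Poisson variables are the classical source of logarithmic factors in moment inequalities
\cite{JSZ}. The differences of sign vectors in Section~\ref{sec:convex} are borrowed from the
partial colouring method \cite{Beck,Spencer}. The inequalities of \cite{Houdre,HMR} for
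Lipschitz functions and norms of infinitely divisible vectors address a different problem.
We know of no earlier comparison of the best multivariate envelope with the Chernoff bound.

\section{Setting}\label{sec:setting}

Throughout, $d\ge2$ and $\ell=\log d$. Every law is assumed to be centered, with $K$ finite
near the origin and with $V(t)=\Var\ip tX$ positive definite. We write $e_1,\dots,e_d$ for
the coordinate vectors. Constants $C$ are absolute, constants $C_\eta$ depend only on $\eta$,
and both may change from line to line.

A pair $(v,c)\in[0,\infty)^2$ is \emph{feasible in direction $t$} if
\[
  K(st)\le\frac{vs^2}{2(1-c|s|)}\qquad\text{for all real $s$ with }c|s|<1 .
\]
Letting $s\to0$ shows that then $v\ge V(t)$.

\begin{definition}
An \emph{envelope} is a pair $(Q,q)$ satisfying \eqref{eq:env}, where $Q$ is a nonnegative
quadratic form and $q:\R^d\to[0,\infty)$ satisfies $q(st)=|s|q(t)$. Condition \eqref{eq:env}
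then says that $(Q(t),q(t))$ is feasible in direction $t$ for every $t$. The envelope is
\emph{convex} if $q$ is also subadditive, that is, a seminorm.
\end{definition}

We use two benchmarks, the Chernoff deviation and the best scalar Bernstein deviation:
\begin{align*}
  H_x(t)&=\max\{h_x(t),h_x(-t)\},\qquad h_x(t)=\inf_{s>0}\frac{x+K(st)}{s},\\
  B_x(t)&=\inf\bigl\{\sqrt{2vx}+cx:\ (v,c)\text{ is feasible in direction }t\bigr\}.
\end{align*}
They are the two-sided versions of the quantities $I^{-1}(x)$ and $y_*(x)$ of \cite{CWc}.

\begin{lemma}[Duality]\label{lem:dual}
The pair $(v,c)$ is feasible in direction $t$ if and only if $H_y(t)\le\sqrt{2vy}+cy$ for
all $y>0$. The functions $H_x$ and $B_x$ are norms, the infimum defining $B_x$ is attained,
and $H_x\le B_x\le D_x$ for every envelope.
\end{lemma}

\begin{proof}
Let $t\ne0$. The infimum of $y/s+vs/\{2(1-cs)\}$ over $0<s<1/c$ is $\sqrt{2vy}+cy$, which
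gives one implication. For the other, put $k(s)=K(st)$ and $\tau=\sup\{s:k(s)<\infty\}$.
Since $h_y(t)\ge y/\tau$ for all $y$, we have $c\ge1/\tau$. Fix $0<s<1/c$ and let
$y=sk'(s)-k(s)>0$. By convexity $y+k(r)\ge rk'(s)$ for all $r$, with equality at $r=s$. Hence
$h_y(t)=k'(s)$ and
\[
  k(s)=sh_y(t)-y\le s\sqrt{2vy}-(1-cs)y\le\frac{vs^2}{2(1-cs)} .
\]
The same argument applies to $-t$.

The function $h_x$ is finite and positively homogeneous. It is positive at $t\ne0$, because
$K(st)/s$ is positive and nondecreasing in $s$. If $1/r=1/s+1/s'$, convexity gives
$K(r(t+t'))/r\le K(st)/s+K(s't')/s'$, so $h_x$ is subadditive. Thus $H_x$ is a norm. By the
first part, the set of points $(\sqrt v,c)$ with $(v,c)$ feasible in direction $t$ is closed,
and the sum of the sets for $t$ and $t'$ lies in the set for $t+t'$. The remaining claims
follow.
\end{proof}

\begin{remark}[Scaling]\label{rem:scale}
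If $K$, $Q$ and $x$ are multiplied by the same $r>0$, then envelopes correspond to envelopes,
and $H_x$, $B_x$ and $D_x$ are multiplied by $r$. In particular, all ratios for a sum of $n$
independent copies of $X$ at level $x$ equal those for $X$ at level $x/n$.
\end{remark}

\begin{remark}\label{rem:cramer}
Envelopes account for every Bernstein inequality that holds at all sample sizes, however it is
proved. Let $S_n$ be a sum of $n$ independent copies of $X$, and suppose that
$\PP\{\ip t{S_n}>\sqrt{2nxQ(t)}+xq(t)\}\le Ce^{-x}$ for all $n$, $x$ and $t$. Taking $x=ny$,
Cram\'er's lower bound gives $\sup_{s>0}\{sz-K(st)\}\ge y$ for every $z>D_y(t)$. Hence
$h_y(t)\le D_y(t)$ for all $y$ and $t$, and $(Q,q)$ is an envelope by Lemma~\ref{lem:dual}.
\end{remark}

\begin{definition}\label{def:div}
The vector $X$ is \emph{divisible at level $x$} if it has the law of a sum of independent
centered vectors $X_1,\dots,X_n$ whose cumulant generating functions satisfy
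$\max_iK_i(t)\le1$ whenever $K(t)\le x$.
\end{definition}

A sum of $n\ge x$ i.i.d.\ vectors qualifies, since $K_i=K/n$. So an infinitely divisible law
qualifies at every level.

\begin{definition}
The \emph{loss} at level $x$ of $k$ envelopes with deviations $D_x^{(1)},\dots,D_x^{(k)}$ is
\[
  \sup_{t\ne0}\ \min_{1\le j\le k}\frac{D_x^{(j)}(t)}{H_x(t)} .
\]
Let $\Lambda_k(d)$ be the supremum, over $x>0$ and over laws on $\R^d$ divisible at level
$x$, of the infimum of the loss over families of $k$ envelopes. Let $N(d,L)$ be the least $k$
such that every such law and level admit $k$ envelopes with loss at most $L$. Define
$\Lambda_k^\cv(d)$ and $N^\cv(d,L)$ in the same way with convex envelopes.
\end{definition}

We use three classical results.
\begin{itemize}
\item \emph{John's theorem} \cite{John}. For every norm $p$ on $\R^d$ there is a quadratic
form $J$ with $p^2/d\le J\le p^2$.
\item \emph{The Carbery--Wright inequality} \cite{CarberyWright}. If $U$ is uniform on a cube
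of any dimension and $f$ is a nonzero polynomial of degree at most two, then
$\PP\{|f(U)|\le\varepsilon\,\E|f(U)|\}\le C\sqrt\varepsilon$ for all $\varepsilon>0$.
\item \emph{Sudakov's inequality} \cite[Theorem~3.18]{LT}. If $g_1,\dots,g_M$ are centered and
jointly Gaussian with $\E(g_i-g_j)^2\ge r^2$ for $i\ne j$, then
$r\sqrt{\log M}\le C\,\E\max_ig_i$.
\end{itemize}

\section{The variance--pole trade-off in dimension $d$}\label{sec:trade}

\subsection{Construction of the proxy}

Let $X=X_1+\dots+X_n$ with independent centered summands, where $n=1$ is allowed. Put
\[
  F_t(s)=\frac2{s^2}\sum_{i=1}^n\bigl(e^{K_i(st)}-1\bigr)\quad(s\ne0),\qquad F_t(0)=V(t).
\]

\begin{lemma}[Interpolation]\label{lem:interp}
The function $F_t$ is log-convex on $\R$, with infinite values allowed. Suppose that
$V(t)\le w$ and $F_t(\pm s_0)\le we^{\alpha}$ for some $s_0>0$ and $\alpha\ge0$. Then for
every $\lambda>0$ the pair
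\[
  \bigl(e^\lambda w,\ \max\{1,\alpha/\lambda\}/s_0\bigr)
\]
is feasible in direction $t$.
\end{lemma}

\begin{proof}
Let $Y_i=\ip t{X_i}$ and let $\zeta$ be an independent $\mathrm{Beta}(1,2)$ variable. As in
\cite{CWb,CWc}, write Taylor's formula as $e^z-1-z=\frac12z^2\E e^{\zeta z}$. It gives
$F_t(s)=\sum_i\E[Y_i^2e^{s\zeta Y_i}]$, which is log-convex by H\"older's inequality. Hence
$F_t(s)\le we^{\alpha|s|/s_0}$ for $|s|\le s_0$. If $|s|\max\{1,\alpha/\lambda\}<s_0$, it
follows that $K(st)\le s^2F_t(s)/2\le e^\lambda ws^2/2$.
\end{proof}

\begin{proposition}[Covariance plus a John form]\label{prop:proxy}
Let $X$ be divisible at level $x$. Put $p=2H_x/\sqrt x$, choose a quadratic form $J$ with
$p^2/d\le J\le p^2$, and set
\[
  W=V+J,\qquad \alpha(t)=\max\Bigl\{0,\log\frac{p(t)^2}{W(t)}\Bigr\}\in[0,\ell]\quad(t\ne0).
\]
For every $\lambda>0$, the pair
\[
  Q_\lambda=e^\lambda W,\qquad q_\lambda(t)=\max\{1,\alpha(t)/\lambda\}\,H_x(t)/x
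\]
is an envelope, and $\sqrt{2xQ_\lambda(t)}\le4e^{(\lambda-\alpha(t))/2}H_x(t)$. Its deviation
therefore satisfies
\begin{equation}\label{eq:phi}
  \frac{D_x(t)}{H_x(t)}\le\phi(\lambda,\alpha(t)),\qquad
  \phi(\lambda,\alpha)=4e^{(\lambda-\alpha)/2}+\max\Bigl\{1,\frac\alpha\lambda\Bigr\}.
\end{equation}
In particular $B_x\le5H_x$.
\end{proposition}

\begin{proof}
Fix $t\ne0$ and put $s_0=x/H_x(t)$. For $h>H_x(t)$ there is $s>0$ with $x+K(st)<sh$. Then
$x/h<s$, and convexity gives $K(xt/h)\le xK(st)/(hs)<x$. Let $h\downarrow H_x(t)$ and use
Fatou's lemma. Together with the same argument for $-t$, this gives $K(\pm s_0t)\le x$.

Take the decomposition of Definition~\ref{def:div}. Then $0\le K_i(\pm s_0t)\le1$, and
$e^u-1\le2u$ on $[0,1]$, so
\[
  F_t(\pm s_0)\le\frac{4x}{s_0^2}=p(t)^2\le W(t)e^{\alpha(t)} .
\]
Lemma~\ref{lem:interp} with $w=W(t)$ shows that $(Q_\lambda,q_\lambda)$ is an envelope.
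Convexity of $F_t$ also gives $V\le p^2$, so $W\le2p^2e^{-\alpha}$. This is the stated bound
on $Q_\lambda$. Letting $\lambda\downarrow\alpha(t)$ in \eqref{eq:phi} gives
$B_x(t)\le5H_x(t)$.
\end{proof}

\subsection{The extremal law}

The \emph{Skellam vector at level $x$} has independent coordinates, each the difference of
two independent Poisson variables of mean $x/(2d)$. It is infinitely divisible, and
\begin{equation}\label{eq:skellam}
  K(t)=\frac xd\sum_{i=1}^d(\cosh t_i-1).
\end{equation}
By Remark~\ref{rem:scale} we may take $x=1$ in every proof about it, and we then omit the
subscript $x$. We prove the lower bounds against $B$, which is stronger than proving them
against $H$. For $0<\eta<1/4$ put
\[
  \kappa=\frac{1+\eta}{1-3\eta},
\]
so that $\kappa\downarrow1$ as $\eta\downarrow0$.

\begin{lemma}[Sparse directions]\label{lem:sparse}
Consider the Skellam vector at level $1$, and let $0<\eta<1/4$.
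\begin{enumerate}
\item[(a)] If $\|t\|_\infty\le1$ then $B(t)\le4$. If moreover $t$ has at most $2de^{-a}$
nonzero entries and $a\ge C_\eta$, then $B(t)\le(1+\eta)/a$.
\item[(b)] Let $(Q,q)$ be an envelope and $c>0$. If $q(t)\le c$ and at least $n$ entries of
$t$ have modulus at least $1-\eta$, then
\[
  Q(t)\ge C_\eta^{-1}\,\frac nd\,e^{(1-3\eta)/c}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\pi$ be the proportion of nonzero entries. Then $K(st)\le\pi s^2e^{|s|}/2$, so
$(\pi e^r,1/r)$ is feasible for every $r>0$ and
\begin{equation}\label{eq:Bsparse}
  B(t)\le\sqrt{2\pi e^r}+1/r .
\end{equation}
Take $r=1$ for the first claim. For the second take $r=a/(1+\eta/2)$, for which the square
root is exponentially small in $a$.

(b) Put $s=(1-\eta)/c$ and $u=(1-\eta)s$. Since $q(st)\le1-\eta$,
\[
  \frac nd(\cosh u-1)\le K(st)\le\frac{s^2Q(t)}{2\eta}.
\]
Now use $(\cosh u-1)/u^2\ge C_\eta^{-1}e^{(1-\eta)u}$ and $(1-\eta)^3\ge1-3\eta$.
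\end{proof}

\subsection{The trade-off and the price of one envelope}

\begin{theorem}[Trade-off]\label{thm:trade}
\begin{enumerate}
\item[(i)] Let $X$ be divisible at level $x$ and let $L\ge1$. There is a convex envelope with
\[
  \sqrt{2xQ}\le4\,d^{1/(2L)}H_x,\qquad xq=LH_x .
\]
\item[(ii)] Let $0<\eta<1/4$, $d\ge C_\eta$ and $A,L>0$. If an envelope of the Skellam vector
at level $x$ satisfies $\sqrt{2xQ}\le AB_x$ and $xq\le LB_x$, then
\[
  A\ge C_\eta^{-1}d^{1/(2\kappa L)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Proposition~\ref{prop:proxy} with $\lambda=\ell/L$. As $\alpha\le\ell$, the pole
$q_\lambda$ is at most the norm $LH_x/x$, and we may replace it by that norm.

(ii) Take $x=1$. By Lemma~\ref{lem:sparse}(a), $Q(\sigma)\le8A^2$ for every
$\sigma\in\{-1,1\}^d$. Averaging over $\sigma$ gives $\tr Q\le8A^2$, so $Q(e_i)\le8A^2/d$ for
some $i$. Part (a) with $a=\ell$ gives $q(e_i)\le(1+\eta)L/\ell$. Part (b) with $n=1$ then
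gives $Q(e_i)\ge C_\eta^{-1}d^{-1}d^{1/(\kappa L)}$. Compare the two bounds.
\end{proof}

\begin{corollary}[The price of one envelope]\label{cor:one}
As $d\to\infty$,
\[
  \Lambda_1(d)\sim\Lambda_1^\cv(d)\sim\frac{\log d}{2\log\log d}.
\]
The lower bound holds for the Skellam vector at every level, even with $B_x$ in place of
$H_x$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:trade}(i) take $L=\ell/(2\log\ell-4\log\log\ell)$. Then
$d^{1/(2L)}=\ell/\log^2\ell=o(L)$, which gives the upper bound. Conversely, suppose that
$D_x\le LB_x$ for an envelope of the Skellam vector. We may assume $L\le\ell$.
Theorem~\ref{thm:trade}(ii) with $A=L$ gives $\ell/(2\kappa L)\le\log\ell+C_\eta$. Let
$d\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\section{Several envelopes}\label{sec:several}

By \eqref{eq:phi}, the inflation that a direction needs is governed by the single number
$\alpha(t)\in[0,\ell]$, and one envelope serves a geometric range of its values. This suggests
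using a geometric sequence of parameters $\lambda$. We show that no choice of proxies does
asymptotically better.

\begin{theorem}[Several envelopes]\label{thm:several}
As $d\to\infty$, for fixed $k\ge1$ and fixed $L>5$,
\[
  \Lambda_k(d)\sim\Bigl(\frac{k\log d}{2\log\log d}\Bigr)^{1/k},
  \qquad
  N(d,L)\sim\frac{\log\log d}{\log L}.
\]
\end{theorem}

Both lower bounds come from one inequality.

\begin{proposition}\label{prop:scales}
Let $0<\eta<1/4$. If $k$ envelopes of the Skellam vector at level $x$ satisfy
$\min_jD_x^{(j)}\le LB_x$, then
\begin{equation}\label{eq:scales}
  \log d\le(2\log L+4\log k+C_\eta)\sum_{r=1}^k(\kappa L)^r .
\end{equation}
\end{proposition}

\begin{proof}
Take $x=1$, and note that $L\ge1$ by Lemma~\ref{lem:dual}. A \emph{scale} is a number $a$
with $0\le a\le\ell-\log(10/\eta)$. The test vector at scale $a$ has entries $t_i=\xi_iU_i$,
where the $\xi_i$ are Bernoulli with mean $e^{-a}$, the $U_i$ are uniform on $[-1,1]$, and all
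are independent. Call it \emph{typical} if it has at most $2de^{-a}$ nonzero entries and at
least $\eta de^{-a}/2$ entries of modulus at least $1-\eta$. By Chebyshev's inequality it
fails to be typical with probability at most $5e^a/(\eta d)\le1/2$.

Say that envelope $j$ \emph{serves} scale $a$ if, with probability at least $1/(2k)$, the test
vector is typical and satisfies $D^{(j)}(t)\le LB(t)$. Every scale is served by some envelope.
We claim that if one envelope $(Q,q)$ serves two scales $a<a'$, then
\begin{equation}\label{eq:two}
  a'\le\kappa L(a+A),\qquad A=2\log L+4\log k+C_\eta .
\end{equation}
Enlarging the constant in $A$, we may assume that $a'$ is large enough for
Lemma~\ref{lem:sparse}(a) and that $e^{a'-a}>64k^2$. Write $\PP_a$ for the law at scale $a$,
and put $S=\sum_i\xi_iQ(e_i)$. At either scale $\E[Q(t)\mid\xi]=S/3$.

\emph{The denser scale.} Since $B(t)\le4$, we have $\PP_a\{Q(t)\le8L^2\}\ge1/(2k)$. Apply the
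Carbery--Wright inequality conditionally on $\xi$. For a large enough absolute constant $C_1$
it gives $\PP_a\{Q(t)\le8L^2,\ S>C_1k^2L^2\}\le1/(4k)$. Hence
\begin{equation}\label{eq:dense}
  \PP_a\{S\le C_1k^2L^2\}\ge\frac1{4k}.
\end{equation}

\emph{The sparser scale.} A typical vector at scale $a'$ with $D(t)\le LB(t)$ has
$q(t)\le(1+\eta)L/a'$. By Lemma~\ref{lem:sparse}(b) it satisfies
\[
  Q(t)\ge\Theta e^{-a'},\qquad\Theta=C_\eta^{-1}e^{a'/(\kappa L)} .
\]
Put $u=\Theta e^{-a'}/(4k)$. Markov's inequality, conditionally on $\xi$, gives
$\PP_{a'}\{Q(t)\ge4ku,\ S<u\}\le1/(4k)$. Hence $\PP_{a'}\{S\ge u\}\ge1/(4k)$.

\emph{Comparison.} Put $\omega_i=\min\{1,Q(e_i)/u\}$ and $T=\sum_i\xi_i\omega_i\le S/u$. If
$S\ge u$ then $T\ge1$. Markov's inequality at scale $a'$ therefore gives
$\sum_i\omega_i\ge e^{a'}/(4k)$. Under $\PP_a$ the variable $T$ thus has mean
$\mu\ge e^{a'-a}/(4k)>16k$, and its variance is at most $\mu$. So
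$\PP_a\{T\le\mu/2\}\le4/\mu<1/(4k)$. By \eqref{eq:dense}, some outcome has both $T>\mu/2$ and
$S\le C_1k^2L^2$. Consequently
\[
  C_1k^2L^2\ge\frac{u\mu}2\ge\frac{\Theta e^{-a}}{32k^2}.
\]
Taking logarithms proves \eqref{eq:two}.

Now define $a_0=0$ and $a_{r+1}=\kappa L(a_r+A+1)$. If $a_0,\dots,a_k$ were all scales, two of
them would be served by the same envelope, contradicting \eqref{eq:two}. Hence
\[
  \ell-\log(10/\eta)<a_k=(A+1)\sum_{r=1}^k(\kappa L)^r,
\]
which gives \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
\emph{Fixed $k$.} For large $d$ choose $R$ with $R^k\lambda_1=\ell$, where
$\lambda_1=2\log(R/\log R)$ and $R\to\infty$. Then $R\sim\{k\ell/(2\log\ell)\}^{1/k}$. Use the
envelopes of Proposition~\ref{prop:proxy} with $\lambda_j=R^{j-1}\lambda_1$ for $1\le j\le k$.
For $0\le\alpha\le\lambda_1$ we have $\phi(\lambda_1,\alpha)\le4R/\log R+1$. For
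$\lambda_j\le\alpha\le R\lambda_j$ we have $\phi(\lambda_j,\alpha)\le4+R$. These intervals
cover $[0,\ell]$, so $\Lambda_k(d)\le(1+o(1))R$.

Conversely, let $k$ envelopes of the Skellam vector have loss $L$. We may assume
$L\le\ell^{1/k}$. Inequality \eqref{eq:scales} forces $L\to\infty$, and then gives
$\ell\le(1+o(1))(2/k)(\kappa L)^k\log\ell$. Let $\eta\downarrow0$.

\emph{Fixed $L>5$.} Take $\varepsilon\in(0,1)$ with $4e^{\varepsilon/2}+1\le L$, and put
$b=2\log(4/\varepsilon)$. Then $\phi(\lambda,\alpha)\le L$ whenever
\[
  \lambda-\varepsilon\le\alpha\le\lambda
  \qquad\text{or}\qquad
  \lambda+b\le\alpha\le(L-\varepsilon)\lambda .
\]
For $\lambda_j=(b/\varepsilon)(L-2\varepsilon)^j$, $j\ge0$, consecutive intervals of the
second kind meet. Thus $2+\log\ell/\log(L-2\varepsilon)$ of them suffice to cover
$[\lambda_0+b,\ell]$. A number of intervals of the first kind depending only on $\varepsilon$
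covers $[0,\lambda_0+b]$. Letting $d\to\infty$ and then $\varepsilon\downarrow0$ gives the
upper bound on $N(d,L)$.

For the lower bound, \eqref{eq:scales} with $k=N(d,L)$ gives
$\ell\le(2\log L+4\log k+C_\eta)\,k(\kappa L)^k$. Hence
$k\ge(1-o(1))\log\ell/\log(\kappa L)$, and we let $\eta\downarrow0$.
\end{proof}

\section{Subadditive poles}\label{sec:convex}

For a single envelope, subadditivity costs nothing asymptotically (Corollary~\ref{cor:one}).
For several envelopes it removes the whole gain of Theorem~\ref{thm:several}.

\begin{theorem}[The price of subadditivity]\label{thm:convex}
Let $d\to\infty$.
\begin{enumerate}
\item[(i)] For fixed $0<\delta<1$ and $k\le\exp(d^{1-\delta})$,
\[
  \Lambda_k^\cv(d)\ge(\delta-o(1))\,\frac{\log d}{2\log\log d}.
\]
The bound holds for the Skellam vector at every level, even with $B_x$ in place of $H_x$. In
particular $\Lambda_k^\cv(d)\sim\Lambda_1^\cv(d)$ if $k\le\exp(d^{o(1)})$.
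\item[(ii)] For fixed $L>5$ one has $N^\cv(d,L)=\exp(d^{1+o(1)})$.
\end{enumerate}
\end{theorem}

The test directions for (i) are sums of a sparse vector and a small dense one. The dense part
bounds the trace of $Q$ outside a subspace of low dimension. Subadditivity allows us to cancel
the dense part, and the sparse part then forces $Q$ to be large in too many directions.

\begin{proof}[Proof of (i)]
Take the Skellam vector at level $1$, and $k$ convex envelopes with $\min_jD^{(j)}\le LB$. We
may assume $L\le\ell/\log\ell$. Fix $0<\eta<1/4$, let $d$ be large, and put
\[
  \rho=\log(4k),\qquad n=\lceil d^{1-\delta}\ell^2\rceil,\qquad a=\log\frac dn,\qquad
  \beta=\frac{1+\eta}a,\qquad c=(1+4\eta)\beta L .
\]
Then $a\sim\delta\ell$, $\rho\ell=o(n)$ and $c\to0$.

Let $z$ be uniform among the vectors with $2n$ entries equal to $\pm1$ and all others zero. By
Lemma~\ref{lem:sparse}(a), $B(z)\le\beta$. Let $G$ be an independent standard Gaussian vector.
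Since $\E K(G)=e^{1/2}-1<1$, we have $K(G)\le2$ with probability at least $1/2$. On that event
$K(sG)\le2s^2$ for $|s|\le1$, so the pair $(4,1)$ is feasible in direction $G$ and
$B(G)\le4$. Thus $t=z+\eta\beta G$ satisfies $LB(t)\le c$ with probability at least $1/2$. One
of the envelopes, which we call $(Q,q)$, therefore satisfies
\begin{equation}\label{eq:popular}
  \PP\{D(t)\le c\}\ge\frac1{2k}.
\end{equation}
Its deviation $D=\sqrt{2Q}+q$ is a seminorm.

\emph{Splitting the proxy.} Put $R=c^2/(\eta\beta)^2$, so that $R\le C_\eta\ell^2$. On the
event in \eqref{eq:popular} we have $Q(G+z/(\eta\beta))\le R$. Let $\nu_1,\dots,\nu_d$ be the
eigenvalues of $Q$. For $\gamma>0$ and every fixed $u\in\R^d$, a Gaussian integration gives
$\E e^{-\gamma Q(G+u)}\le\prod_i(1+2\gamma\nu_i)^{-1/2}$. Take $\gamma=\rho/R$. Markov's
inequality and \eqref{eq:popular} yield
\[
  \frac12\sum_i\min\{1,2\gamma\nu_i\}\le\sum_i\log(1+2\gamma\nu_i)
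  \le2\gamma R+2\log(2k)\le4\rho .
\]
Separating the eigenvalues above $1/(2\gamma)$, we obtain nonnegative forms with
\[
  Q=Q_0+Q_1,\qquad\tr Q_0\le4R,\qquad\operatorname{rank}Q_1\le8\rho .
\]

\emph{A large set of sign patterns.} Call the index $i$ good if $Q_0(e_i)\le64R/d$. At most
$d/16$ indices are not good. The support of $z$ contains $n$ or more of those with probability
at most $\binom{2n}n16^{-n}\le4^{-n}\le1/(4k)$. So with probability at least $e^{-\rho}$, both
$D(t)\le c$ and the support contains at least $n$ good indices. Let $I$ consist of the first
$n$ of them.

By Fubini's theorem we can fix $G$, the support, and the signs outside $I$, in such a way that
at least $2^ne^{-\rho}$ sign patterns $\sigma\in\{-1,1\}^I$ give $D(t)\le c$. A Hamming ball
of radius $n/4$ has at most $2^ne^{-n/8}$ points, by Hoeffding's inequality. Greedy selection
therefore gives a set $Z$ of at least $e^{n/8-\rho}$ of these patterns, any two of which
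differ in at least $n/4$ places. We regard them as vectors of $\R^d$ supported on $I$.

\emph{Use of subadditivity.} For distinct $\sigma,\sigma'\in Z$, the vector
$w=(\sigma-\sigma')/2$ is half the difference of two vectors at which $D\le c$. Hence
$D(w)\le c$, so $q(w)\le c$ and $Q(w)\le c^2/2$. At least $n/4$ entries of $w$ equal $\pm1$.
With Lemma~\ref{lem:sparse}(b) this gives
\begin{equation}\label{eq:sep}
  \frac{n\Theta}d\le Q(\sigma-\sigma')\le1,\qquad\Theta=C_\eta^{-1}e^{(1-3\eta)/c}.
\end{equation}
Since $c\to0$, we have $\Theta\ge2$ for large $d$.

\emph{Packing.} By \eqref{eq:sep}, the points $Q_1^{1/2}\sigma$, $\sigma\in Z$, lie in a
Euclidean ball of radius one and dimension at most $8\rho$. Cover it by
$(1+4\sqrt d)^{8\rho}$ balls of radius $1/(2\sqrt d)$. As $\rho\ell=o(n)$, one of these balls
yields a subset $Z'\subseteq Z$ with $\log|Z'|\ge n/16$ on which $Q_1(\sigma-\sigma')\le1/d$.
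Distinct points of $Z'$ then satisfy $Q_0(\sigma-\sigma')\ge n\Theta/(2d)$. Let $g$ be a
centered Gaussian vector with covariance $Q_0$. Sudakov's inequality gives
\[
  \sqrt{\frac{n\Theta}{2d}}\sqrt{\frac n{16}}
  \le C\,\E\max_{\sigma\in Z'}\ip g\sigma
  \le C\sum_{i\in I}\sqrt{Q_0(e_i)}\le8Cn\sqrt{\frac Rd}.
\]
Thus $\Theta\le CR\le C_\eta\ell^2$, that is, $(1-3\eta)/c\le2\log\ell+C_\eta$. By the
definition of $c$,
\[
  L\ge\frac{a}{\kappa(1+4\eta)(2\log\ell+C_\eta)} .
\]
Let $d\to\infty$ and then $\eta\downarrow0$. For the last assertion of (i), let
$\delta\uparrow1$ and use $\Lambda_k^\cv\le\Lambda_1^\cv$ with Corollary~\ref{cor:one}.
\end{proof}

\begin{proof}[Proof of (ii)]
By (i), for each $\delta\in(0,1)$ we have $N^\cv(d,L)>\exp(d^{1-\delta})$ once $d$ is large.

For the upper bound, let $X$ be divisible at level $x$ and let $d\ge3$.
Theorem~\ref{thm:trade}(i) gives a convex envelope $(Q_*,q_*)$ with loss at most $M=\ell+7$.
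Fix $\eta\in(0,1)$. The unit sphere of $H_x$ has an $(\eta/M)$-net with at most
$(1+2M/\eta)^d$ points. For each point $u$ of the net, choose a linear functional $f$ with
$f(u)=1$ and $|f|\le H_x$. Choose also a pair $(v,c)$, feasible in direction $u$, with
$\sqrt{2vx}+cx=B_x(u)\le5$. Put $\Pi t=t-f(t)u$ and
\[
  Q(t)=(1+\eta)vf(t)^2+(1+\eta^{-1})Q_*(\Pi t),\qquad q(t)=c|f(t)|+q_*(\Pi t).
\]
For every $y>0$, the triangle inequality for $H_y$ and Lemma~\ref{lem:dual} give
\[
  H_y(t)\le\sqrt{2y}\bigl(\sqrt v\,|f(t)|+\sqrt{Q_*(\Pi t)}\bigr)+yq(t)
  \le\sqrt{2yQ(t)}+yq(t).
\]
By the same lemma, $(Q,q)$ is a convex envelope. If $H_x(t)=1$ and $H_x(t-u)\le\eta/M$, then
$H_x(\Pi t)=H_x(\Pi(t-u))\le2\eta/M$. Hence
\[
  D_x(t)\le5\sqrt{1+\eta}+2\eta\sqrt{1+\eta^{-1}},
\]
which is at most $L$ when $\eta$ is small. Therefore
$\log N^\cv(d,L)=O(d\log\log d)$.
\end{proof}

\begin{remark}[Inflation does not restore subadditivity]\label{rem:subadd}
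Let $C_X(\cdot\,;\theta)$ be the least pole compatible with the proxy $\theta V$, as in
\cite{CWc}, and let $X$ be the Skellam vector. Averaging $J$ over signed permutations of the
coordinates makes $W$ a multiple of $V$. The proof of Theorem~\ref{thm:several} then shows
that $O(\log\log d)$ of the envelopes $(\theta V,C_X(\cdot\,;\theta))$, all with $\theta>1$,
have loss at most $6$. Suppose that for every $\theta>1$ some seminorm lies between
$C_X(\cdot\,;\theta)$ and $A\,C_X(\cdot\,;\theta)$. We would obtain $O(\log\log d)$ convex
envelopes with loss at most $6A$. Theorem~\ref{thm:convex}(i) then forces
$A\ge(1-o(1))\log d/(12\log\log d)$. So the inflated poles are not subadditive even up to a
dimension-free factor.
\end{remark}

\section{Arbitrary laws and levels}\label{sec:all}

Without divisibility, the loss against the Chernoff deviation is unbounded for a
one-dimensional reason: a random sign has $H_x(1)\le1$ and $B_x(1)=\sqrt{2x}$. To isolate the
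cost of the matrix proxy we compare with $B_x$. Define
\[
  \Gamma(d,x)=\sup_X\ \inf_{(Q,q)}\ \sup_{t\ne0}\frac{D_x(t)}{B_x(t)},
\]
where $X$ ranges over all laws on $\R^d$ satisfying the standing assumptions. Let
$\Gamma^\cv(d,x)$ be the same quantity for convex envelopes. Put
\[
  m=\max\{\ell,\sqrt{x\ell}\},\qquad\Phi(d,x)=\min\Bigl\{\sqrt d,\ \frac m{2\log m}\Bigr\}.
\]

\begin{theorem}[All laws, all levels]\label{thm:all}
As $d\to\infty$, uniformly in $x>0$,
\[
  C^{-1}\Phi(d,x)\le\Gamma(d,x)\le\Gamma^\cv(d,x)\le(1+o(1))\,\Phi(d,x).
\]
If $x/(d\log d)$ tends to $0$ or to $\infty$, then
$\Gamma(d,x)\sim\Gamma^\cv(d,x)\sim\Phi(d,x)$.
\end{theorem}

By Remark~\ref{rem:scale}, the worst case for sums of $n$ i.i.d.\ vectors is $\Gamma(d,x/n)$.
It is asymptotic to $\log d/(2\log\log d)$ throughout the range $x\le n\log d$, and it reaches
order $\sqrt d$ only when $x$ is at least of order $nd\log d$.

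\begin{proof}
\emph{Upper bound.} Put $p=B_x/\sqrt{2x}$, choose $J$ with $p^2/d\le J\le p^2$, and let
$W=V+J$. Fix $t\ne0$ and a pair $(v,c)$ attaining $B_x(t)$. Then
\[
  V(t)\le v\le p(t)^2\le dJ(t),\qquad c\le B_x(t)/x .
\]
So $(dJ,B_x/x)$ is a convex envelope, and $\Gamma^\cv(d,x)\le\sqrt d+1$.

For the other term, let $a>0$ solve $e^a=(a+1)d$, so that $a>\ell$ and $a\sim\ell$. Define
$s_0$ and $g$ by
\[
  \frac1{s_0}=c\Bigl(1+\frac1a\Bigr)+\sqrt{\frac v{2a}},\qquad g=\frac{vs_0^2}{2(1-cs_0)} .
\]
Then $1-cs_0\ge1/(a+1)$ and $g/s_0\le\sqrt{va/2}$. Use $F_t$ for the trivial decomposition
$n=1$. Since $K(\pm s_0t)\le g$ and $e^g-1\le ge^g$,
\[
  F_t(\pm s_0)\le(a+1)ve^g\le W(t)e^{a+g}.
\]
Let $0<\lambda\le a$. By Lemma~\ref{lem:interp}, the proxy $e^\lambda W(t)$ is feasible with
the pole
\[
  \frac{a+g}{\lambda s_0}\le\frac{c(a+1)+\sqrt{2va}}\lambda\le\frac{m'B_x(t)}{\lambda x},
  \qquad m'=\max\{a+1,\sqrt{xa}\}.
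\]
Thus $(e^\lambda W,\,m'B_x/(\lambda x))$ is a convex envelope. As $W\le2p^2$,
\[
  \Gamma^\cv(d,x)\le\sqrt2\,e^{\lambda/2}+m'/\lambda .
\]
Here $m'/m\to1$ and $m\to\infty$, uniformly in $x$. Consider
$\lambda=2\log m-4\log\log m$. If $\lambda\le a$, the last bound is
$(1+o(1))m/(2\log m)$. If $\lambda>a$, then $m/\log^2m>\sqrt d$, so $\Phi=\sqrt d$ for large
$d$ and the first bound suffices.

\emph{Lower bound for $x\le\ell$.} Here $m=\ell$, and Corollary~\ref{cor:one} applies.

\emph{Lower bound for $x>\ell$.} Here $m=\sqrt{x\ell}$. We first note that, for large $d$,
\begin{equation}\label{eq:subg}
  \log\Bigl(1+\frac{\cosh u-1}d\Bigr)\le\frac{u^2}{4\ell}\qquad(u\ge0).
\end{equation}
For $u\le\ell-\log(2\ell)$ this follows from $\cosh u-1\le u^2e^u/2$. For $u\ge\ell+\log2$ the
left side is at most $u-\ell\le u^2/(4\ell)$. In between, the left side is at most $\log2$,
while the right side tends to infinity with $d$.

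Let $X=\xi e_I$, where $\xi$ is a sum of $r$ independent random signs and $I$ is independent
and uniform on $\{1,\dots,d\}$. Suppose that an envelope satisfies $D_x\le LB_x$. For
$\sigma\in\{-1,1\}^d$ the projection $\ip\sigma X$ has the law of $\xi$, so
$B_x(\sigma)\le\sqrt{2xr}$ and $Q(\sigma)\le L^2r$. Averaging over $\sigma$, we find $i$ with
$Q(e_i)\le L^2r/d$.

Next, $K(se_i)=\log\{1+(\cosh^rs-1)/d\}$ and $\cosh^rs\le\cosh(rs)$. By \eqref{eq:subg}, the
pair $(r^2/(2\ell),0)$ is feasible in direction $e_i$. Hence $B_x(e_i)\le r\sqrt{x/\ell}$ and
$q(e_i)\le Lr/m$. Fix $\eta\in(0,1)$ and put $s=(1-\eta)m/(Lr)$. The envelope gives
\[
  K(se_i)\le\frac{s^2Q(e_i)}{2\eta}\le y,\qquad y=\frac{m^2}{2\eta rd}.
\]
Therefore $2^{-r}e^{rs}\le\cosh^rs\le1+d(e^y-1)\le(1+dy)e^y$. Choose
$r=\lceil m/\sqrt d\,\rceil$, take logarithms, and divide by $m$:
\[
  \frac{1-\eta}L\le\frac{2\log m+C_\eta}m+\frac{C_\eta}{\sqrt d}.
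\]
With $\eta=1/2$ this gives $L\ge C^{-1}\Phi$. If $x=o(d\ell)$, then $m/\log m=o(\sqrt d)$, and
letting $\eta\downarrow0$ after $d\to\infty$ gives $L\ge(1-o(1))\Phi$.

\emph{The constant when $x/(d\ell)\to\infty$.} Now $\Phi=\sqrt d$ for large $d$. Let $\xi$ be
standard normal instead, and suppose that $D_x\le LB_x$ with $L\le\sqrt d$. Both $B_x(\sigma)$
and $B_x(e_i)$ are at most $\sqrt{2x}$. As before, some $i$ has $Q(e_i)\le L^2/d$ and
$q(e_i)\le L\sqrt{2/x}$. For $s=\eta\sqrt{x/2}/L$ we get
\[
  \frac{s^2}2-\ell\le K(se_i)\le\frac{s^2L^2}{2(1-\eta)d}.
\]
Since $\ell/s^2\le2d\ell/(\eta^2x)\to0$, it follows that $L^2\ge(1-\eta-o(1))d$. Let
$\eta\downarrow0$.
\end{proof}

\section{Examples}\label{sec:examples}

The envelope of Theorem~\ref{thm:trade} has a proxy that need not be proportional to the
covariance and a pole that need not be Euclidean. Both freedoms are necessary. The two laws
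below are infinitely divisible, and we take $x=1$.

\begin{example}[Multiples of the covariance]
In the plane let $K(t)=t_1^2/2+\mu(\cosh t_2-1)$. Suppose that an envelope with $Q=\theta V$
satisfies $D\le LB$. Since $B(e_1)=\sqrt2$, we have $\theta\le L^2$. The computation leading
to \eqref{eq:Bsparse} gives $B(e_2)\le2/\log(1/\mu)$ for small $\mu$. For
$s=\log(1/\mu)/(4L)$ we thus have $q(se_2)\le1/2$, and \eqref{eq:env} gives
$\cosh s-1\le L^2s^2$. For fixed $L$ this fails as $\mu\downarrow0$. So the loss of one
envelope with proxy $\theta V$ is unbounded, however $\theta$ and the pole are chosen.
\end{example}

\begin{example}[Euclidean poles]
Fix $d$ and let $K(t)=\mu\sum_i(\cosh t_i-1)$ with $\mu\downarrow0$. As in
\eqref{eq:Bsparse}, $B(\sigma)\le(1+o(1))/\log(1/\mu)$ for $\sigma\in\{-1,1\}^d$. Splitting
the infimum that defines $H(e_i)$ at $s=(1+\varepsilon)\log(1/\mu)$ shows that
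$H(e_i)\ge(1-o(1))/\log(1/\mu)$. Suppose that $q^2$ is a quadratic form and that $D\le LB$.
Then $E=2Q+q^2$ is a quadratic form with $E\le D^2\le2E$. Averaging over $\sigma$,
\[
  \frac12\sum_iH(e_i)^2\le\tr E\le L^2\max_\sigma B(\sigma)^2 .
\]
Hence $L\ge(1-o(1))\sqrt{d/2}$, even if the inner product defining the pole is adapted to the
law.
\end{example}

\section{Discussion}

In one dimension, enlarging the proxy buys a smaller pole \cite{CWc}. In dimension $d$ the
exchange has a second use: for laws divisible at the given level, enlarging the pole by a
factor $L$ reduces the cost of a quadratic proxy from order $\sqrt d$ to order $d^{1/(2L)}$.
The value $\log d/(2\log\log d)$ is where the two costs balance. By Remark~\ref{rem:cramer},
the lower bound applies to every Bernstein inequality valid at all sample sizes, whatever its
proof.

The results also support the choice made in \cite{CWb} to admit poles that are homogeneous but
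not convex. With such poles, $O(\log\log d)$ multiples of one matrix recover the Chernoff
deviation of an infinitely divisible vector, up to a constant, in every direction. With
seminorm poles the same accuracy can require $\exp(d^{1-o(1)})$ envelopes.

Three questions are left open. Theorem~\ref{thm:all} does not identify the constant when $x$
is of order $d\log d$. For $k=\exp(d^{1-\delta})$ we do not know whether the factor $\delta$
in Theorem~\ref{thm:convex}(i) is exact. Finally, our proxy uses a John form of the Chernoff
norm, and we have not considered how to compute it or estimate it from data.

\end{document}
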